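\documentclass[10pt,a4paper,oneside,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\ctrl}{[\underline\pi,\overline\pi]}
\newcommand{\CE}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\E}{E}
\newtheorem{Teo}{Theorem}[section]
\newtheorem{Lem}[Teo]{Lemma}
\newtheorem{Prop}[Teo]{Proposition}
\newtheorem{Cor}[Teo]{Corollary}
\theoremstyle{remark}
\newtheorem{oss}[Teo]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks
\title{The cost of age-based investment with time-varying stochastic endowments: a cube-root law for risk aversion above one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\hrule
\vspace{0.3cm}
{\small This paper asks how much a pension saver loses if her equity share may depend on her age only. The market is Black--Scholes, contributions follow a geometric Brownian motion with time-varying coefficients and cannot be fully hedged, the share lies in a compact interval containing the Merton fraction, and the criterion is power utility of wealth at time $T$. Losses are measured in log certainty equivalent against the best adapted strategy. For relative risk aversion above one, we construct a glide path from a scalar ordinary differential equation and bound its loss explicitly at every horizon. For bounded income volatility the bound is $O(T^{1/3})$, whatever the income drift, and for constant income volatility the path is monotone. The order is sharp. If the income volatility is constant and a smooth drift profile with negative slope is stretched over the horizon, the best glide path loses $(\Gamma+o(1))T^{1/3}$, where $\Gamma$ is explicit and involves the first zero of the Airy function. We determine when $\Gamma>0$, in which case every constant mix loses at least a multiple of $T$. For relative risk aversion below one and bounded income volatility, the Merton fraction loses only $O(\log T)$.

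}
\vspace{0.3cm}
\hrule
\vspace{0.3cm}

A target date fund fixes in advance the fraction of wealth that it will hold in stocks at each age. Such a \emph{glide path} ignores both the account balance and the salary of the saver. The usual argument for it goes back to \cite{Merton,BMS}: future contributions resemble a bond, so that the young should hold more stocks. That argument, however, produces a feedback rule in the ratio of wealth to income. It does not say whether age alone is an adequate substitute for this ratio.

Belak, Chen, Mereu and Stelzer \cite{BCMS} ask whether the widespread life cycle strategies can be justified in a model with unhedgeable contributions whose drift and volatility vary with age. Extending \cite{DFSZ}, they characterize the optimal feedback strategy by a nonlinear Hamilton--Jacobi--Bellman equation, with emphasis on relative risk aversion $p>1$. They find a critical correlation $\rho^*$ at which the Merton fraction is optimal, and they study the effect of age numerically. In the present paper, we compare the optimum in their model with strategies that really are functions of age. We measure the loss of a strategy by the logarithm of the factor by which the initial wealth and all contributions must be raised to compensate for using it.

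Our first result, Theorem~\ref{thm:bound}, holds for $p>1$, every horizon and all continuous income coefficients. It gives an explicit glide path whose loss is at most
\[
 \min\Bigl\{\frac V2,\ 2.03\Bigl(\frac{pV}{p-1}\Bigr)^{1/3}\Bigr\},
\]
where $V$ is the quadratic variation of the log wealth-to-income ratio along this path. The number $V$ has a bound that does not involve the income drift, the interest rate, the initial wealth or the leverage limits. For constant income volatility, the path is nonincreasing if $\rho<\rho^*$ and nondecreasing if $\rho>\rho^*$.

Our second result, Theorem~\ref{thm:sharp}, shows that the cube root is the true order. Let the income volatility be constant and the income drift be $m(t/T)$, where $m$ is $C^2$ with $m'<0$, so that wages grow fastest early in the career. We expand both the optimal value and the value of the best glide path up to $o(T^{1/3})$. The terms of order $T$ agree, and the terms of order $T^{1/3}$ differ by an explicit constant $\Gamma$. Whenever $\Gamma>0$, the best constant mix loses at least a multiple of $T$, while the best glide path loses $\Gamma T^{1/3}$ asymptotically. Conditioning on age thus removes the loss per year in the limit, although the total loss remains unbounded. For $p<1$ there is no such effect, as the Merton fraction itself has a logarithmic loss (Proposition~\ref{prop:low}).

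The cost of deterministic strategies has been debated mainly on numerical grounds. In \cite{CS18}, which treats power utility, consumption and deterministic income, it is found to be small. In \cite{CBD} and, for mean-variance and shortfall criteria, in \cite{FV}, it is found to be substantial. Optimal deterministic strategies for mean-variance criteria are derived in \cite{BR,CS13}, and \cite{BCSS} studies glide paths under stochastic volatility by simulation. Closest to our first result are \cite{BKM,CM}, which propose near-optimal rules. These rules depend on wealth, and their losses are evaluated numerically. We are not aware of an earlier bound that is sublinear in the horizon, or of an earlier asymptotic formula, for the loss of glide paths in this model.

Our tools have the following origins. The lower bound behind Theorem~\ref{thm:bound} replaces an arithmetic by a geometric mean, as is common for Asian options \cite{KV}. The upper bound uses a fictitious market as in \cite{CK,BKM}, H\"older's inequality as in \cite{GR}, and a decreasing multiplier for the constraint that wealth stays positive as in \cite{HP}. The point is to choose the weights of the mean and the fictitious market together, so that the duality gap becomes a functional of one Brownian motion. Cube-root scales and the Airy operator are familiar from Brownian motion above a curved barrier \cite{FS} and from time-inhomogeneous branching Brownian motion \cite{FZ,MZ}. In our problem, feedback changes the coefficient of that operator. The proof that no deterministic strategy can do the same uses test densities in the spirit of \cite{DV}.

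Section~\ref{sec:model} sets up the model and Section~\ref{sec:red} reduces its dimension. In Section~\ref{sec:path} we construct the glide path and bound its loss. Section~\ref{sec:asym} contains the sharp asymptotics, Section~\ref{sec:ill} gives an example, and Section~\ref{sec:concl} concludes.

\section{The model}\label{sec:model}

We use the model of \cite{BCMS}. Let $W^1,W^2$ be independent Brownian motions on a filtered probability space satisfying the usual conditions. The interest rate is $r\in\R$, and the stock has volatility $\sigma>0$ and market price of risk $\theta\in\R$. For $\rho\in(-1,1)$, put $W^C:=\rho W^1+\sqrt{1-\rho^2}\,W^2$. The endowment (or income) $c$ and the wealth $A^\pi$ satisfy
\begin{align*}
 \ud c_t&=\mu_C(t)c_t\ud t+\sigma_C(t)c_t\ud W^C_t, & c_0&=y_0>0,\\
 \ud A^\pi_t&=\bigl[(r+\sigma\theta\pi_t)A^\pi_t+c_t\bigr]\ud t+\sigma\pi_tA^\pi_t\ud W^1_t, & A^\pi_0&=x_0>0,
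\end{align*}
where $\mu_C:[0,T]\to\R$ and $\sigma_C:[0,T]\to(0,\infty)$ are deterministic and continuous. The equity share $\pi$ belongs to the set $\Pi$ of progressively measurable processes with values in a compact interval $\ctrl$. A \emph{glide path} is a deterministic element of $\Pi$, and $\Pi_d$ is the set of glide paths. A glide path need not be monotone or continuous.

The saver has utility $x^\gamma/\gamma$ with $\gamma<1$, $\gamma\ne0$. We write
\[
 p:=1-\gamma,\qquad q:=-\gamma,\qquad \pi_M:=\frac{\theta}{p\sigma},\qquad \pi_H(t):=\frac{\rho\sigma_C(t)}{\sigma},
\]
and assume throughout that the Merton fraction $\pi_M$ lies in $\ctrl$. If $\sigma_C$ is constant, $\pi_M-\pi_H$ has the sign of $\rho^*-\rho$, where $\rho^*:=\theta/(p\sigma_C)$.

The certainty equivalent and the \emph{loss} of $\pi\in\Pi$ are
\[
 \CE(\pi):=\E\bigl[(A^\pi_T)^\gamma\bigr]^{1/\gamma},\qquad
 \Delta(\pi):=\log\sup_{\pi'\in\Pi}\CE(\pi')-\log\CE(\pi).
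\]
Both are finite, since every positive or negative moment of $A^\pi_T$ is bounded uniformly on $\Pi$; see \cite[Lemma 2.1]{BCMS}. As $A^\pi$ is linear in $(x_0,y_0)$, a saver who uses $\pi$ needs $e^{\Delta(\pi)}$ times the initial wealth and contributions of an optimizing saver to be equally well off.

\section{The optimization problem: reduction and a basic inequality}\label{sec:red}

As in \cite{DFSZ,BCMS}, we pass to the ratio $Z:=A^\pi/c$, which starts at $z:=x_0/y_0$. Define the functions of time
\[
 \eta:=\sqrt{1-\rho^2}\,\sigma_C,\qquad \lambda:=\theta-p\rho\sigma_C=p\sigma(\pi_M-\pi_H),\qquad k:=r-\mu_C+\rho\theta\sigma_C+p\eta^2 .
\]
We identify $\pi$ with $a:=\sigma(\pi-\pi_H)$, which takes values in $K(t):=\sigma(\ctrl-\pi_H(t))$. Note that $\lambda/p\in K$. For $a\in K(t)$ let
\[
 \Sigma:=(a,\eta)\in\R^2,\qquad v:=|\Sigma|^2,\qquad b:=k+\lambda a-v/2 .
\]
Let $\Q$ have the density $\mathcal E(\gamma\int\sigma_C\ud W^C)_T$, which is proportional to $c_T^\gamma$. By Girsanov's theorem, $B:=(W^1-\gamma\rho\int\sigma_C\ud t,\,-W^2+\gamma\int\eta\ud t)$ is a planar $\Q$-Brownian motion. It\^o's formula gives
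\begin{equation}\label{eq:Z}
 \ud Z_t=\ud t+Z_t\bigl[(k+\lambda a_t)\ud t+\Sigma_t\cdot\ud B_t\bigr],
\end{equation}
and therefore
\begin{equation}\label{eq:Zexp}
 Z_T=ze^{L_T}+\int_0^Te^{L_T-L_t}\ud t,\qquad\text{where }\ud L_t=b_t\ud t+\Sigma_t\cdot\ud B_t,\quad L_0=0 .
\end{equation}
From now on, $\E$ denotes expectation under $\Q$. Up to a constant that does not depend on $\pi$, the number $\log\CE(\pi)$ equals
\[
 J(\pi):=\frac1\gamma\log\E[Z_T^\gamma],\qquad\text{so that}\qquad \Delta(\pi)=\sup_\Pi J-J(\pi).
\]

Except in Section~\ref{sec:low}, we assume $\gamma<0$, that is, $q>0$. For $\xi\in[0,1]$, let $\hat a(t,\xi)$ be the point of $K(t)$ closest to $\lambda(t)/(1+q\xi)$, and let $\hat\Sigma,\hat v,\hat b$ be the corresponding values of $\Sigma,v,b$. The associated equity share is
\begin{equation}\label{eq:rule}
 \hat\pi(t,\xi):=\Bigl(\Bigl[\pi_M+\bigl(\pi_M-\pi_H(t)\bigr)\frac{q(1-\xi)}{1+q\xi}\Bigr]\vee\underline\pi\Bigr)\wedge\overline\pi .
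\end{equation}
The point $\hat a$ maximizes $\xi b-qv\xi^2/2$ over $K(t)$. We set
\[
 G(t,\xi):=\xi\hat b-\frac q2\hat v\xi^2,\qquad g(t,\xi):=\hat b-q\hat v\xi,\qquad \hat G(t,\xi):=G-\xi g=\frac q2\hat v\xi^2 .
\]
These functions are continuous, and Lipschitz in $\xi$ uniformly in $t$.

\begin{Lem}[Basic inequality]\label{lem:key}
For all $t\in[0,T]$, $\xi\in[0,1]$, $a\in K(t)$ and $\zeta\ge0$,
\begin{align}
 k+\lambda a-g&\le(1+q\xi)\,\hat\Sigma\cdot\Sigma-\hat v/2,\label{eq:key1}\\
 \zeta(b-g)-\frac q2v\zeta^2&\le\hat G-\frac q2\eta^2(\zeta-\xi)^2-\frac\zeta2(a-\hat a)^2.\label{eq:key2}
\end{align}
Moreover, $G(t,\cdot)$ is concave with derivative $g(t,\cdot)$.
\end{Lem}

\begin{proof}
Since $\hat a$ is a projection, $\lambda(a-\hat a)\le(1+q\xi)\hat a(a-\hat a)=(1+q\xi)(\hat\Sigma\cdot\Sigma-\hat v)$. Together with $k+\lambda a-g=\lambda(a-\hat a)+(\frac12+q\xi)\hat v$, this gives \eqref{eq:key1}. Subtracting $v/2$ yields $b-g\le q\xi\,\hat\Sigma\cdot\Sigma-(a-\hat a)^2/2$. Hence the left side of \eqref{eq:key2} is at most
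\[
 \hat G-\frac q2|\zeta\Sigma-\xi\hat\Sigma|^2-\frac\zeta2(a-\hat a)^2,
\]
and the second coordinate of $\zeta\Sigma-\xi\hat\Sigma$ is $\eta(\zeta-\xi)$. Finally, for $\zeta\in[0,1]$ and $a=\hat a(t,\zeta)$, inequality \eqref{eq:key2} implies $G(t,\zeta)\le G(t,\xi)+g(t,\xi)(\zeta-\xi)$. Thus $g$ is a continuous supergradient of $G$.
\end{proof}

\section{An explicit glide path and its loss}\label{sec:path}

\subsection{Construction of the glide path}

\begin{Lem}[Funding curve]\label{lem:ode}
There is exactly one $\hat\xi\in C^2([0,T];(0,1])$ with $\hat\xi'>0$ and
\begin{equation}\label{eq:ode}
 \hat\xi''(t)=-g\bigl(t,\hat\xi(t)\bigr)\hat\xi'(t),\qquad \hat\xi(0)=z\hat\xi'(0),\qquad \hat\xi(T)=1 .
\end{equation}
\end{Lem}

\begin{proof}
Extend $g$ by $g(t,\xi):=g(t,1)$ for $\xi>1$, and let $C$ bound $|g|$. The solution with initial slope $\alpha>0$ and initial value $z\alpha$ has slope between $\alpha e^{-CT}$ and $\alpha e^{CT}$. Its terminal value is continuous in $\alpha$ and thus takes every value in $(0,\infty)$. As $g$ is nonincreasing in $\xi$, a solution with larger $\alpha$ has a strictly larger slope for as long as it lies above the other one. Hence the terminal value is strictly increasing in $\alpha$.
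\end{proof}

If money compounds at the risk-adjusted rate $g$, then $\hat\xi(t)$ is the part of the terminal wealth that stems from payments made up to time $t$. Our glide path and its accumulated variance are
\[
 \hat\pi_t:=\hat\pi\bigl(t,\hat\xi(t)\bigr),\qquad V(t):=\int_0^t\hat v\bigl(s,\hat\xi(s)\bigr)\ud s,\qquad V:=V(T).
\]
By \eqref{eq:rule}, $\hat\pi_T=\pi_M$. If $\sigma_C$ is constant, $\hat\pi$ is nonincreasing for $\rho<\rho^*$, constant for $\rho=\rho^*$, and nondecreasing for $\rho>\rho^*$. Since $\lambda/p\in K$, we have $|\hat a|\le|\lambda|$, and so
\begin{equation}\label{eq:Vbound}
 V\le\int_0^T\Bigl[\bigl(\theta-p\rho\sigma_C(t)\bigr)^2+(1-\rho^2)\sigma_C(t)^2\Bigr]\ud t .
\end{equation}

\subsection{A bound for every horizon}

Let $\nu$ be the probability measure on $[0,T]$ with $\nu([0,t])=\hat\xi(t)$.

\begin{Teo}[Loss of the glide path]\label{thm:bound}
Let $\gamma<0$. Then
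\begin{equation}\label{eq:cube}
 \Delta(\hat\pi)\le2.03\,\Bigl(\frac{pV}{q}\Bigr)^{1/3}
\end{equation}
and
\begin{equation}\label{eq:short}
 \Delta(\hat\pi)\le\log\int e^{V(t)/2}\,\nu(\mathrm dt)-\frac q{2p}\int_0^T\bigl(1-\hat\xi(t)\bigr)^2\ud V(t)\le\frac V2 .
\end{equation}
\end{Teo}

\begin{proof}
We write $\xi$ for $\hat\xi(t)$ and evaluate $g,\hat\Sigma,\hat v$ at $(t,\hat\xi(t))$. Put
\[
 M_t:=\int_0^tq\xi\hat v\ud s+\int_0^t\hat\Sigma\cdot\ud B_s,\qquad \bar M:=\int M_t\,\nu(\mathrm dt),\qquad \Xi:=\int_0^T\xi^2\hat v\ud t .
\]
Integration by parts gives $M_T-\bar M=\int_0^T\xi\ud M$. For $\pi\in\Pi$, let $X:=\xi'Z$. By \eqref{eq:Z} and \eqref{eq:ode},
\begin{equation}\label{eq:X}
 \ud X_t=\xi'\ud t+X_t\bigl[(k+\lambda a_t-g)\ud t+\Sigma_t\cdot\ud B_t\bigr],\qquad X_0=\nu(\{0\}).
\end{equation}
The number $\tilde J(\pi):=-q^{-1}\log\E[X_T^{-q}]$ differs from $J(\pi)$ by the constant $\log\xi'(T)$.

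Step 1: A lower bound for $\hat\pi$. Since $\hat b-g=q\xi\hat v$, the solution of \eqref{eq:X} for $\pi=\hat\pi$ satisfies $X_T=\int e^{M_T-M_t}\nu(\mathrm dt)$. By Jensen's inequality, $\log X_T\ge\int_0^T\xi\ud M$. This integral is Gaussian with mean $q\Xi$ and variance $\Xi$. Therefore
\begin{equation}\label{eq:lowerA}
 \tilde J(\hat\pi)\ge q\Xi/2 .
\end{equation}

Step 2: An upper bound for every $\pi\in\Pi$. Let $\Lambda:=\mathcal E(-q\int\xi\hat\Sigma\cdot\ud B)$ and $\ud\tilde\Q:=\Lambda_T\ud\Q$. Then
\begin{equation}\label{eq:Lambda}
 \Lambda_T=\exp\bigl(-q(M_T-\bar M)+q^2\Xi/2\bigr),
\end{equation}
and under $\tilde\Q$ the process $M$ is a centered Gaussian martingale with variance $V(t)$. The process $H:=\Lambda e^{-M}$ satisfies
\[
 \ud H_t=H_t\bigl[\tfrac12\hat v\ud t-(1+q\xi)\hat\Sigma\cdot\ud B_t\bigr].
\]
By \eqref{eq:X} and \eqref{eq:key1}, the process $H_tX_t-\int_{[0,t]}H_s\,\nu(\mathrm ds)$ starts at zero and has nonpositive drift. It is a supermartingale, because all coefficients are bounded. As $X>0$, every stopping time $\tau$ with values in $[0,T]\cup\{\infty\}$ satisfies
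\[
 \E[H_TX_T;\tau>T]\le\E[H_{\tau\wedge T}X_{\tau\wedge T}]\le\int\tilde\E\bigl[e^{-M_t};t\le\tau\bigr]\nu(\mathrm dt)=:\mathcal N .
\]
H\"older's inequality with exponents $p/q$ and $p$ gives $\E[H_T^{q/p};\tau>T]\le\mathcal N^{q/p}\E[X_T^{-q}]^{1/p}$. By \eqref{eq:Lambda}, the left side equals
\[
 \tilde\E\bigl[\Lambda_T^{-1/p}e^{-qM_T/p};\tau>T\bigr]=e^{-q^2\Xi/(2p)}\,\mathcal D,\qquad\text{where }\mathcal D:=\tilde\E\bigl[e^{-q\bar M/p};\tau>T\bigr].
\]
Thus $\tilde J(\pi)\le q\Xi/2+\log\mathcal N-(p/q)\log\mathcal D$. With \eqref{eq:lowerA}, we obtain
\begin{equation}\label{eq:gap}
 \Delta(\hat\pi)\le\log\mathcal N-\frac pq\log\mathcal D .
\end{equation}

Step 3: The choice of $\tau$. Taking $\tau=\infty$ yields \eqref{eq:short}, since $\bar M=\int_0^T(1-\xi)\ud M$. Next, let $\varpi=3.1415\ldots$ be the first positive zero of the sine, let $\eps>0$, and let $\tau$ be the first time at which $|M|=\varpi/(2\eps)$. Then $\log\mathcal N\le\varpi/(2\eps)$. By the symmetry of $M$ under $\tilde\Q$, and because $e^{\eps^2V(t)/2}\cos(\eps M_t)$ is a $\tilde\Q$-martingale that vanishes at $\tau$,
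\[
 \mathcal D=\tilde\E\bigl[\cosh(q\bar M/p);\tau>T\bigr]\ge\tilde\E\bigl[\cos(\eps M_T);\tau>T\bigr]=e^{-\eps^2V/2}.
\]
Hence $\Delta(\hat\pi)\le\varpi/(2\eps)+p\eps^2V/(2q)$. The minimum over $\eps$ is $\frac32(\varpi/2)^{2/3}(pV/q)^{1/3}$, and $\frac32(\varpi/2)^{2/3}<2.03$.
\end{proof}

\subsection{Relative risk aversion below one}\label{sec:low}

For $p<1$, a constant mix already has a loss of smaller order than \eqref{eq:cube}.

\begin{Prop}[Loss of the Merton fraction]\label{prop:low}
Let $0<\gamma<1$ and $V_M:=\int_0^T(\lambda^2/p^2+\eta^2)\ud t$. Then
\[
 \Delta(\pi_M)\le\frac p\gamma\log(1+V_M)+\frac p2 .
\]
\end{Prop}

\begin{proof}
Put $\Sigma_M:=(\lambda/p,\eta)$, $r_*:=k-p\eta^2$, $\nu_0:=z\delta_0+\mathrm dt$ and $\|X\|:=\E[X^\gamma]^{1/\gamma}$. For $\pi=\pi_M$ we have
\[
 \|e^{L_T-L_t}\|=\exp\int_t^T\bigl(r_*+p|\Sigma_M|^2/2\bigr)\ud s=:F(t),
\]
so $\|Z_T\|\ge\int F\ud\nu_0$ by \eqref{eq:Zexp} and the reverse Minkowski inequality.

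Now let $\pi\in\Pi$. Since $k+\lambda a=r_*+p\Sigma_M\cdot\Sigma$, the process $He^L$ is a martingale for $H:=e^{-\int r_*\ud t}\mathcal E(-p\int\Sigma_M\cdot\ud B)$. Split $[0,T]$ into $n$ disjoint intervals $I_j$, with left endpoints $t_j$, on each of which $|\Sigma_M|^2$ has integral $V_M/n$. Let $Z^j:=\int_{I_j}e^{L_T-L_t}\nu_0(\mathrm dt)$ and $H^j:=H_T/H_{t_j}$. By H\"older's inequality,
\[
 \|Z^j\|\le\E[Z^jH^j]\,\E\bigl[(H^j)^{-\gamma/p}\bigr]^{p/\gamma}
 =F(t_j)\int_{I_j}e^{-\int_{t_j}^tr_*\ud s}\nu_0(\mathrm dt)\le e^{pV_M/(2n)}\int_{I_j}F\ud\nu_0 .
\]
Moreover, $\|Z_T\|^\gamma\le\sum_j\|Z^j\|^\gamma\le n^p(\sum_j\|Z^j\|)^\gamma$. Hence $\Delta(\pi_M)\le(p/\gamma)\log n+pV_M/(2n)$, and we take $n=\lceil V_M\rceil$.
\end{proof}

\section{The best glide path and its asymptotic loss}\label{sec:asym}

\subsection{Statement of the result}

In this section, $\gamma<0$, the volatility $\sigma_C$ is constant, and
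\begin{equation}\label{eq:profile}
 \mu_C(t)=m(t/T),\qquad\text{where } m\in C^2([0,1])\text{ and }m'<0\text{ on }[0,1].
\end{equation}
We let $T\to\infty$ and keep $m$ and all other parameters fixed. Functions of time are regarded as functions of the relative age $u=t/T$, and a dot denotes the derivative in $u$.

Now $\lambda,\eta,K$ are constant, $\hat a,\hat v,\hat\pi$ depend on $\xi$ only, and $g(u,\xi)=h(\xi)-m(u)$ with
\[
 h(\xi):=r+\rho\theta\sigma_C+p\eta^2+\lambda\hat a(\xi)-\bigl(\tfrac12+q\xi\bigr)\hat v(\xi).
\]
The function $h$ is Lipschitz. It is smooth on $(0,1)$ apart from at most one \emph{break point}, at which the constraint ceases to bind. Elsewhere, differentiation gives
\begin{equation}\label{eq:kappa}
 \kappa(\xi):=-h'(\xi)=\begin{cases}q\bigl(\eta^2+\hat a^2/(1+q\xi)\bigr)&\text{if }\lambda/(1+q\xi)\in K,\\ q(\eta^2+\hat a^2)&\text{otherwise.}\end{cases}
\end{equation}
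In particular, $q\eta^2\le\kappa\le q\hat v$. Let $\xi^\circ(u)$ be the maximizer of $G(u,\cdot)$ on $[0,1]$. It equals $0$ if $m(u)\ge h(0)$, it equals $1$ if $m(u)\le h(1)$, and it solves $h(\xi^\circ)=m(u)$ on the (possibly empty) interval
\[
 I:=\{u\in(0,1):h(1)<m(u)<h(0)\}.
\]
Thus $\xi^\circ$ is Lipschitz and nondecreasing. Apart from finitely many points, $\dot\xi^\circ=|m'|/\kappa$ on $I$ and $\dot\xi^\circ=0$ off $I$. The glide path $\pi^\circ_t:=\hat\pi(\xi^\circ(t/T))$ is monotone, in the same direction as $\hat\pi$.

Unless other arguments are shown, $\hat a,\hat v,\kappa,g,G,\hat G$ are evaluated at $(u,\xi^\circ(u))$. Let $-\omega=-2.338\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$, and define
\[
 P:=\int_0^1G\ud u,\qquad
 C_a:=\omega\int_I\Bigl(\frac{\hat v^2}{2\kappa}\Bigr)^{1/3}(\dot\xi^\circ)^{2/3}\ud u,\qquad
 C_d:=\omega\int_I\Bigl(\frac{\hat v}{2q}\Bigr)^{1/3}(\dot\xi^\circ)^{2/3}\ud u .
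\]

\begin{Teo}[Cube-root law]\label{thm:sharp}
Let $\gamma<0$, let $\sigma_C$ be constant, and assume \eqref{eq:profile}. As $T\to\infty$,
\[
 \sup_\Pi J=PT+C_aT^{1/3}+o(T^{1/3}),\qquad \sup_{\Pi_d}J=PT+C_dT^{1/3}+o(T^{1/3}),
\]
and $J(\pi^\circ)$ has the second expansion as well. Consequently, $\inf_{\Pi_d}\Delta=(\Gamma+o(1))T^{1/3}$, where
\begin{equation}\label{eq:Gamma}
 \Gamma:=C_a-C_d=\omega\int_I\Bigl(\frac{\hat v}{2q}\Bigr)^{1/3}\Bigl[\Bigl(\frac{q\hat v}{\kappa}\Bigr)^{1/3}-1\Bigr]\Bigl(\frac{|m'|}{\kappa}\Bigr)^{2/3}\ud u .
\end{equation}
Moreover, there is $\beta>0$ such that, uniformly in $\pi\in\Pi_d$,
\begin{equation}\label{eq:rigid}
 \Delta(\pi)\ge(\Gamma-o(1))T^{1/3}+\beta\int_0^T\xi^\circ(t/T)^2(\pi_t-\pi^\circ_t)^2\ud t .
\end{equation}
\end{Teo}

\begin{Cor}[Sharpness]\label{cor:sharp}
In the setting of Theorem~\ref{thm:sharp}, $\Gamma>0$ if and only if $\rho\ne\rho^*$ and $\underline\pi<\hat\pi(\xi^\circ(u))<\overline\pi$ for some $u\in I$. This holds, in particular, if $\rho\neq\rho^*$, $\underline\pi<\pi_M<\overline\pi$ and
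\[
 m(1)\le r+\rho\theta\sigma_C+\frac{\eta^2}2+\frac{\lambda^2}{2p^2}<m(0).
\]
If $\Gamma>0$, then $\Delta(\hat\pi)$ and $\inf_{\Pi_d}\Delta$ both have exact order $T^{1/3}$, and there is $\beta'>0$ such that every constant strategy loses at least $\beta'T$ for large $T$.
\end{Cor}

\begin{proof}
By \eqref{eq:kappa}, the integrand in \eqref{eq:Gamma} is nonnegative. Away from the break point, it is positive exactly where $\lambda\ne0$ and the constraint is slack. The middle term in the display is $h(1)$, so under that condition $\xi^\circ(I)$ contains points arbitrarily close to $1$, where $\hat\pi$ is close to $\pi_M$. The orders follow from Theorems~\ref{thm:bound} and~\ref{thm:sharp} and from \eqref{eq:Vbound}. If $\Gamma>0$, then $\hat\pi\circ\xi^\circ$ is not constant on $I$, and \eqref{eq:rigid} gives the last claim.
\end{proof}

Theorem~\ref{thm:sharp} follows by combining Propositions~\ref{prop:lower}, \ref{prop:upperA} and~\ref{prop:upperD} below. In their proofs we write $N:=T^{1/3}$ and $\xi:=\xi^\circ$, and $C$ denotes constants that do not depend on $T$ or on the strategy. The definition of $\xi^\circ$ implies
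\begin{equation}\label{eq:slack}
 g=0\text{ on }I,\qquad g^+=\xi g,\qquad g^++\hat G=G .
\end{equation}

\subsection{Test functions}

The number $\omega$ is the lowest Dirichlet eigenvalue of $-\mathrm d^2/\mathrm dx^2+x$ on $(0,\infty)$, with positive eigenfunction $\mathrm{Ai}(x-\omega)$. We need three approximate versions of this fact.

\begin{Lem}[Airy test functions]\label{lem:airy}
Let $\eps\in(0,1)$.
\begin{enumerate}
\item[(a)] There is $\chi\in C^2(\R)$ such that $\chi,\chi',x\chi',\chi''$ are bounded and $x+\chi''-\chi'^2\ge\omega-\eps$ for $x\ge0$.
\item[(b)] There are $\bar x<\infty$ and $\chi\in C^2((0,\bar x))$ such that $x+\chi''-\chi'^2\le\omega+\eps$ and such that, at both endpoints, $\chi\to\infty$ and $(1+|\chi|+|\chi'|+|\chi''|)/\chi'^2\to0$.
\item[(c)] There is $\varphi\in C_c^\infty((0,\infty))$ with $\int\varphi^2=1$ and $\int(\varphi'^2+x\varphi^2)\le\omega+\eps$.
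\end{enumerate}
\end{Lem}

\begin{proof}
Part (c) is Rayleigh's principle. For (a), let $\omega':=\omega-\eps/2$ and $\iota>0$, and put $\varphi:=\mathrm{Ai}(\cdot-\omega')+\iota$ and $\chi:=-\log\varphi$ on $[0,\infty)$. Then $x+\chi''-\chi'^2=\omega'+(x-\omega')\iota/\varphi$. This is at least $\omega-\eps$ for small $\iota$, since $\mathrm{Ai}(\cdot-\omega')$ has a positive minimum on $[0,\omega']$. We extend $\chi$ to a $C^2$ function that is constant on $(-\infty,-1]$.

For (b), Rayleigh's principle gives $\bar x$ such that the lowest Dirichlet eigenvalue $\omega'$ on $(0,\bar x)$ is at most $\omega+\eps/2$. Let $\varphi>0$ be its eigenfunction and $\chi:=-\log\varphi+\iota/\varphi$. Then
\[
 x+\chi''-\chi'^2=\omega'+\frac\iota\varphi\Bigl(\omega'-x-\frac{\iota\varphi'^2}{\varphi^3}\Bigr).
\]
Where $\varphi\ge\sqrt\iota$, the last term is at most $\omega'\sqrt\iota$. Where $\varphi<\sqrt\iota$, it is negative for small $\iota$, because $\varphi'\ne0$ at the endpoints. Near the endpoints, $\chi'^2$ has order $\varphi^{-4}$, whereas $\chi,\chi',\chi''$ are $O(\varphi^{-3})$.
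\end{proof}

We call a Lipschitz function $f:[0,1]\to(0,\infty)$ a \emph{majorant} if $f\ge\dot\xi$ almost everywhere. Since $\dot\xi$ is bounded and piecewise continuous, there are majorants $f_j$ with
\begin{equation}\label{eq:major}
 f_j\to\dot\xi\text{ in }L^1,\qquad f_j(0)\to\infty,\qquad f_j(1)\to\infty .
\end{equation}

\subsection{The lower bounds}

\begin{Prop}[Attainable values]\label{prop:lower}
We have $\sup_\Pi J\ge PT+(C_a-o(1))N$ and $J(\pi^\circ)\ge PT+(C_d-o(1))N$.
\end{Prop}

\begin{proof}
We prove both claims at once, setting $\kappa_*:=\kappa$ for the first and $\kappa_*:=q\hat v$ for the second. The process $S:=\log Z$ has drift $e^{-S}+b$. For a function $w(t,s)$ let
\[
 \mathcal A^aw:=w_t+(e^{-s}+b)w_s+\frac v2\bigl(w_{ss}-qw_s^2\bigr).
\]
If $\mathcal A^{a_t}w(t,S_t)\ge\phi(t)$ on a time interval, then $\exp(-qw(t,S_t)+q\int^t\phi)$ is a nonnegative local supermartingale there, and hence a supermartingale. Fix $\chi$ from Lemma~\ref{lem:airy}(a) and a finite union $E\subset I$ of compact intervals on which $\xi$ avoids the break point.

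Step 1: Times with $u\in E$. Define the positive $C^1$ functions
\[
 \alpha:=\hat v/\kappa_*,\qquad D:=\hat v^2/(2\kappa_*),\qquad \ell:=(D/\dot\xi)^{1/3}
\]
on $E$, and put $x:=s/(N\ell)$ and $w:=\xi s+\alpha\chi(x)$. Then $\zeta:=w_s=\xi+\delta$ with $\delta=\alpha\chi'(x)/(N\ell)=O(1/N)$. For large $T$, therefore, $\zeta$ stays in a compact subset of $(0,1)$ and away from the break point.

For the first claim we use the feedback $a=\hat a(\zeta)$. It is bounded and Lipschitz in $s$, so \eqref{eq:Z} has a unique strong solution and the strategy lies in $\Pi$. For the second claim we use $\pi^\circ$, that is, $a=\hat a(\xi)$. As $g=0$, Taylor's formula gives in both cases
\[
 \zeta b-\frac q2v\zeta^2=G-\frac{\kappa_*}2\delta^2+O(1/T),\qquad v=\hat v+O(1/N).
\]
Moreover, $w_t=\dot\xi\ell x/N^2+O(1/T)$ and $D/\ell^2=\dot\xi\ell=D^{1/3}\dot\xi^{2/3}$. Uniformly in $s\in\R$ and $u\in E$, we obtain
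\[
 \mathcal A^aw=G+\zeta e^{-s}+N^{-2}D^{1/3}\dot\xi^{2/3}\bigl(x+\chi''-\chi'^2\bigr)+O(1/T).
\]
For $s<0$, the third term is $O(N^{-2}+|s|/T)$, while $\zeta e^{-s}\ge(1+|s|)/C$. For $s\ge0$ we use Lemma~\ref{lem:airy}(a). Thus, for large $T$ and all $s$,
\[
 \mathcal A^aw\ge G+N^{-2}(\omega-\eps)D^{1/3}\dot\xi^{2/3}-C/T .
\]

Step 2: Times with $u\notin E$. Here we use $\pi^\circ$ and $w:=\xi_T(t)s$, where $\xi_T(t):=\xi(t/T)$ on $[0,T-1]$ and $\xi_T$ is affine on $[T-1,T]$ with $\xi_T(T)=1$. For large $T$ we have $0\le\xi_T'\le1$. Minimizing over $s$ gives $\xi_T's+\xi_Te^{-s}\ge\xi_T'\log\xi_T$ for almost every $t$, with $0\log0=0$. Hence
\[
 \mathcal A^aw\ge G+\xi_T'\log\xi_T-C\mathbf 1_{[T-1,T]}(t).
\]
The integral of $\xi_T'\log\xi_T$ over any set of times is at least $\int_0^1\log x\ud x=-1$.

Step 3: Conclusion. At each of the finitely many switching times, $w$ changes by a bounded amount. Also, $w(0,\log z)$ is bounded and $w(T,s)=s$. Chaining the supermartingale inequalities yields
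\[
 J\ge PT+N(\omega-\eps)\int_ED^{1/3}\dot\xi^{2/3}\ud u-C .
\]
It remains to let $T\to\infty$, then $\eps\downarrow0$, and to let $E$ exhaust $I$ up to a null set.
\end{proof}

\subsection{The upper bound for adapted strategies}

\begin{Prop}[Adapted strategies]\label{prop:upperA}
We have $\sup_\Pi J\le PT+(C_a+o(1))N$.
\end{Prop}

\begin{proof}
Fix $\chi$ and $\bar x$ from Lemma~\ref{lem:airy}(b), a positive Lipschitz function $\kappa_*$ on $[0,1]$ with $\kappa_*\le\kappa$ almost everywhere on $I$, and a majorant $f$. Define the positive Lipschitz functions $\alpha:=\hat v/\kappa_*$, $D:=\hat v^2/(2\kappa_*)$ and $\ell:=(D/f)^{1/3}$.

Step 1: An event on which the saver ends up poor. For $\pi\in\Pi$, let
\[
 Y_t:=\tfrac12N\ell(0)\bar x+\int_0^t(b_s-g)^+\ud s+\int_0^t\Sigma_s\cdot\ud B_s,
\]
and let $\tau$ be the exit time of $Y_t/(N\ell(t/T))$ from $(0,\bar x)$. We have $L_T-L_t\le Y_T-Y_t+\int_t^Tg\ud s$. By \eqref{eq:Zexp}, it follows that
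\begin{equation}\label{eq:poor}
 \log Z_T\le\log(z+T)+N\ell(1)\bar x+\int_0^Tg^+\ud t\qquad\text{on }\{\tau>T\}.
\end{equation}

Step 2: The probability of this event. For $x:=y/(N\ell)\in(0,\bar x)$, let $w(t,y):=\xi y+\alpha\chi(x)$ and $\zeta:=w_y=\xi+\delta$, where $\delta=\alpha\chi'(x)/(N\ell)$. Put
\[
 F:=\zeta(b-g)^+-\frac q2v\zeta^2-\hat G,
\]
and define $R_N(u,x,a):=N^2(w_t+F+vw_{yy}/2)$. Explicitly,
\[
 R_N=\dot\xi\ell x+N^2F+\frac{v\alpha}{2\ell^2}\chi''+\frac1N\Bigl(\dot\alpha\chi-\frac{\alpha\dot\ell}{\ell}x\chi'\Bigr).
\]
We claim that
\begin{equation}\label{eq:Fglobal}
 F\le-q\eta^2\delta^2/4\qquad\text{for all }\zeta\in\R\text{ and }a\in K .
\end{equation}
If $\zeta\ge0$ and $b\ge g$, this follows from \eqref{eq:key2}. Otherwise $\zeta(b-g)^+\le0$, and then $F\le-q\eta^2(\zeta^2+\xi^2)/2$, which also implies the claim.

By \eqref{eq:Fglobal}, $R_N\le C(1+|\chi|+|\chi'|+|\chi''|)-\chi'^2/C$ for $N\ge1$. Hence $R_N<0$ for $x$ outside a compact subset of $(0,\bar x)$ that does not depend on $N,u,a$, and the functions $r_N(u):=\sup_{x,a}R_N(u,x,a)^+$ are uniformly bounded. By It\^o's formula,
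\[
 \exp\Bigl(-qw(t,Y_t)+q\int_0^t\bigl(\hat G+N^{-2}r_N\bigr)\ud s\Bigr)
\]
is a bounded local submartingale before $\tau$, and it tends to zero at $\tau$. Since $w\ge-C$ and $w(0,Y_0)\le N\ell(0)\bar x+C$, we get
\[
 -\frac1q\log\Q(\tau>T)\le\int_0^T\hat G\ud t+N\int_0^1r_N\ud u+N\ell(0)\bar x+C .
\]
Combining this with \eqref{eq:poor} and \eqref{eq:slack} gives
\begin{equation}\label{eq:upA}
 \sup_\Pi J\le PT+N\Bigl[\int_0^1r_N\ud u+\bar x\bigl(\ell(0)+\ell(1)\bigr)\Bigr]+O(\log T).
\end{equation}

Step 3: The limit of $r_N$. We discard the null set of $u$ where a derivative fails to exist, where $f\ge\dot\xi$ or $\kappa_*\le\kappa$ fails, or where $u\in I$ and $\xi(u)$ is the break point. Let $u\in I$, and consider any sequence $(x,a)=(x_N,a_N)$ with $R_N\ge0$ and $N\to\infty$. Then $x$ stays in the compact set of Step 2, so $\delta=O(1/N)$ and $F\ge-C/N^2$. If $b<g$, then $F\le-\hat G<0$, which is impossible for large $N$. Thus $b\ge g=0$, and \eqref{eq:key2} forces $a\to\hat a$, because $\zeta\to\xi>0$. Furthermore,
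\[
 F\le G(u,\zeta)-G(u,\xi)=-(\kappa+o(1))\delta^2/2 .
\]
Using $\kappa\ge\kappa_*$ and $\dot\xi\le f$, we conclude that
\[
 \limsup_{N\to\infty}r_N(u)\le\sup_x\Bigl[f\ell x+\frac D{\ell^2}\bigl(\chi''-\chi'^2\bigr)\Bigr]^+\le(\omega+\eps)D^{1/3}f^{2/3}.
\]
For almost every $u\notin I$ we have $\dot\xi=0$. There \eqref{eq:Fglobal} gives $\limsup_Nr_N(u)\le C_1/\ell^2\le C_2f^{2/3}$, where $C_1,C_2$ depend on $\chi$ and $\kappa_*$ but not on $f$. By Fatou's lemma, the upper limit of the bracket in \eqref{eq:upA} is at most
\[
 (\omega+\eps)\int_ID^{1/3}f^{2/3}\ud u+C_2\int_{[0,1]\setminus I}f^{2/3}\ud u+\bar x\bigl(\ell(0)+\ell(1)\bigr).
\]
Along the majorants \eqref{eq:major}, this tends to $(\omega+\eps)\int_ID^{1/3}\dot\xi^{2/3}\ud u$. Finally, we let $\kappa_*$ increase almost everywhere on $I$ to the piecewise continuous function $\kappa$, and let $\eps\downarrow0$.
\end{proof}

\subsection{The upper bound for glide paths}

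A pointwise maximization over $a$, as in the previous proof, allows the control to depend on the state and therefore leads to $C_a$. To obtain $C_d$, we average over the state before we maximize.

\begin{Prop}[Glide paths]\label{prop:upperD}
There is $\beta>0$ such that, uniformly in $\pi\in\Pi_d$,
\[
 J(\pi)\le PT+(C_d+o(1))N-\beta\int_0^T\xi(t/T)^2(\pi_t-\pi_t^\circ)^2\ud t .
\]
\end{Prop}

\begin{proof}
For fixed $T$, the functional $J$ is continuous on $\Pi_d$ in $L^2([0,T])$, by \eqref{eq:Zexp} and the uniform integrability of $Z_T^{-q}\le z^{-q}e^{-qL_T}$. Our constants will not depend on $\pi$, so we may assume that $\pi$ is smooth. The function
\[
 w(t,s):=-\frac1q\log\E\bigl[Z_T^{-q}\,\big|\,Z_t=e^s\bigr]
\]
is then continuous. By Kolmogorov's backward equation, which is uniformly parabolic since $v\ge\eta^2$, it is a classical solution of $\mathcal A^{a_t}w=0$ on $(0,T)\times\R$. It also satisfies $w_s\ge0$, $w(T,s)=s$ and $w(0,\log z)=J(\pi)$.

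Step 1: Averaging. Fix $\varphi$ from Lemma~\ref{lem:airy}(c), and put $e_1:=\int\varphi'^2$ and $e_2:=\int x\varphi^2$. Fix a majorant $f$, and let $D:=\hat v/(2q)$ and $\ell:=(D/f)^{1/3}$. Consider the probability densities
\[
 n(t,s):=\frac{\varphi(x)^2}{N\ell},\qquad\text{where } x:=\frac{s-\bar s(t)}{N\ell}\quad\text{and}\quad \bar s(t):=\log T+\int_0^tg^+\ud t' .
\]
They satisfy $n_t=-\bigl((g^++\dot\ell x/N^2)\,n\bigr)_s$, and $e^{-s}\le1/T$ on their support. With $\psi:=n_s/(2n)$ on $\{n>0\}$, we have
\begin{equation}\label{eq:score}
 \int\psi\,n\ud s=0,\qquad \int\psi^2n\ud s=\frac{e_1}{N^2\ell^2}.
\end{equation}
The equation for $w$ and integration by parts give, for almost every $t$,
\[
 -\frac{\mathrm d}{\mathrm dt}\int wn\ud s=\int\Bigl[w_s\Bigl(e^{-s}+b-g^+-\frac{\dot\ell x}{N^2}-v\psi\Bigr)-\frac q2vw_s^2\Bigr]n\ud s .
\]
Let $\zeta:=(b-g)^+/(qv)$. This number is bounded and, because $\pi$ is deterministic, does not depend on $s$. As $w_s\ge0$, we may replace $e^{-s}+b-g^+$ by the larger number $1/T+qv\zeta$. Maximizing the integrand over $w_s\in\R$ and using \eqref{eq:score}, we obtain
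\begin{align}
 -\frac{\mathrm d}{\mathrm dt}\int wn\ud s&\le\frac1{2qv}\int\Bigl(qv\zeta+\frac1T-\frac{\dot\ell x}{N^2}-v\psi\Bigr)^2n\ud s\notag\\
 &=\frac q2v\zeta^2+\frac1{N^2}\Bigl(\frac{e_1v}{2q\ell^2}-e_2\zeta\dot\ell\Bigr)+O(1/T).\label{eq:avg}
\end{align}

Step 2: Maximization over $a$. By the choice of $\zeta$, we have $qv\zeta^2/2=\zeta(b-g)-qv\zeta^2/2$, so \eqref{eq:key2} applies. Since $\xi^2\le2\zeta^2+2(\zeta-\xi)^2$ and $\zeta$ and $a-\hat a$ are bounded, there is $\beta_0>0$, independent of $T,\pi,\varphi,f$, with
\[
 \frac q2v\zeta^2\le\hat G-\beta_0(\zeta-\xi)^2-2\beta_0\xi^2(a-\hat a)^2 .
\]
The first penalty allows us to replace $\zeta\dot\ell$ by $\xi\dot\ell$ in \eqref{eq:avg}, at a cost of $O(N^{-4})$. To use half of the second penalty, define
\[
 v_N(u):=\max_{a\in K}\Bigl[a^2+\eta^2-\frac{2q\beta_0}{e_1}N^2\ell^2\xi^2(a-\hat a)^2\Bigr].
\]
These functions are uniformly bounded, do not depend on $\pi$, and converge to $\hat v$ wherever $\xi>0$. We arrive at
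\[
 -\frac{\mathrm d}{\mathrm dt}\int wn\ud s\le\hat G+\frac1{N^2}\Bigl(\frac{e_1v_N}{2q\ell^2}-e_2\xi\dot\ell\Bigr)-\beta_0\xi^2(a-\hat a)^2+O(1/T).
\]

Step 3: Conclusion. For $T\ge z$, the monotonicity of $w$ gives $J(\pi)\le\int w(0,s)n(0,s)\ud s$. At time $T$, the integral equals $\bar s(T)+Ne_2\ell(1)$. We integrate in time, use \eqref{eq:slack}, and set $\beta:=\beta_0\sigma^2$. Since $\ell(1)-\int_0^1\xi\dot\ell\ud u\le\ell(0)+\ell(1)+\int_0^1f\ell\ud u$, we obtain
\begin{multline*}
 J(\pi)+\beta\int_0^T\xi^2(\pi_t-\pi^\circ_t)^2\ud t\\
 \le PT+N\Bigl[\int_0^1\Bigl(e_1\frac{v_N}{\hat v}+e_2\Bigr)D^{1/3}f^{2/3}\ud u+e_2\bigl(\ell(0)+\ell(1)\bigr)\Bigr]+O(\log T).
\end{multline*}
Let first $T\to\infty$, and then let $f$ run through \eqref{eq:major}. As $\xi>0$ on $I$ and $\dot\xi=0$ almost everywhere off $I$, the bracket tends to $(e_1+e_2)\int_ID^{1/3}\dot\xi^{2/3}\ud u$. Since $e_1+e_2\le\omega+\eps$ and $\eps$ is arbitrary, the proof is complete.
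\end{proof}

\begin{oss}
The proofs show where feedback gains. When $p>1$, expected utility is governed by careers with poor returns. At ages in $I$, the log wealth-to-income ratio of such careers fluctuates on the scale $T^{1/3}$, and the elasticity $w_s$ fluctuates around $\xi^\circ$ on the scale $T^{-1/3}$. A feedback strategy responds to these fluctuations and gains an amount of order $T^{-2/3}$ per unit of time. A glide path can respond only to their mean, which vanishes by the first identity in \eqref{eq:score}.
\end{oss}

\section{An illustration}\label{sec:ill}

Take $r=0.02$, $\sigma=0.2$, $\theta=0.25$, $\sigma_C=0.1$, $\rho=0$, $p=4$ and $\ctrl=[0,1]$. The glide path of Section~\ref{sec:path} is
\[
 \hat\pi_t=\min\Bigl\{1,\frac{1.25}{1+3\hat\xi(t)}\Bigr\}.
\]
The saver holds only stocks while less than one twelfth of her pension is funded, and then reduces the share steadily to $\pi_M=31.25\%$. Here $h(0)=0.085$ and $h(1)\approx0.027$. The interval $I$ thus consists of the ages at which expected wage growth lies between about $2.7\%$ and $8.5\%$, and every profile as in \eqref{eq:profile} that passes through $h(1)$ has $\Gamma>0$.

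The cube root describes long horizons. For $T=40$ years in this example, $V\le2$, and \eqref{eq:short} is the better of our two bounds. Theorem~\ref{thm:sharp} comes without a rate for its remainder, and we do not claim that $\Gamma T^{1/3}$ approximates the loss at such a horizon.

\section{Conclusion}\label{sec:concl}

For power utility with relative risk aversion above one, we have given an explicit age-based strategy whose loss is bounded by a multiple of the cube root of its accumulated variance, for all continuous income coefficients. For constant income volatility and smoothly declining wage growth, we have computed the loss of the best age-based strategy up to $o(T^{1/3})$, which shows that this order cannot be improved in general. In that setting, \eqref{eq:rigid} also shows that any glide path with vanishing loss per year must approach, in mean square at the ages where $\xi^\circ>0$, one monotone path whose direction is set by the critical correlation of \cite{BCMS}.

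\end{document}
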